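# Frequency estimation from arbitrary time samples by semidefinite programs of doubly logarithmic size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mahata and Hyder approximated total variation minimization from $M$ arbitrary sampling instants by a semidefinite program built on prolate spheroidal wave functions. For fixed instants and precision $\epsilon$, its size (the sum of the squared orders of its matrix inequalities) grows like $(\log(1/\epsilon)/\log\log(1/\epsilon))^2$, and no bound on the error of its value was proved. We construct a semidefinite program whose value is within a factor $1+\epsilon$ of the minimum total variation for every data vector. Neither the instants nor the frequencies need be separated. The program has $O((1+t_M)\log(M+\log(1/\epsilon)))$ matrix inequalities of order $O(M^4\log M)$, where $t_M$ is the time-bandwidth product. For fixed instants its size is therefore $O(\log\log(1/\epsilon))$. We prove that, for almost every set of three or more instants, this rate is optimal among semidefinite descriptions of the atomic norm ball. For moderate precision, a simpler program gives the same accuracy with size $O(N(N+t_M))$, where $N=M+\lceil\log(1/\epsilon)\rceil$.**

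***Index Terms*—Atomic norm, total variation, line spectrum, irregular sampling, semidefinite programming, arithmetic-geometric mean.**

## I. Introduction

### A. Problem statement and the main contribution

Fix $M\ge2$ real sampling instants $0=t_1<\dots<t_M$, scaled so that all frequencies lie in $[-1/2,1/2]$. Put

$$\boldsymbol\gamma(f)=[\,\mathrm e^{\mathrm i2\pi ft_1}\ \cdots\ \mathrm e^{\mathrm i2\pi ft_M}\,]^{\mathsf T},\qquad \boldsymbol\Gamma(f)=\boldsymbol\gamma(f)\boldsymbol\gamma^*(f).$$

Given $\boldsymbol y\in\mathbb C^M$, the total variation minimization approach (TVMA) looks for a complex measure $s$ of least total variation $\|s\|$ such that

$$\boldsymbol y=\int_{-1/2}^{1/2}\boldsymbol\gamma(f)\,\mathrm ds(f).\tag{1}$$

The least value is the atomic norm $\|\boldsymbol y\|_{\mathcal A}$. Let $\mathbb K$ be the cone of matrices $\int\boldsymbol\Gamma\,\mathrm d\mu$, with $\mu$ a positive measure on $[-1/2,1/2]$.

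The *size* of a semidefinite program (SDP) will mean the sum of the squares of the orders of its linear matrix inequalities (LMIs). Coefficients may be arbitrary real numbers. Constants in $O(\cdot)$ are absolute unless we say otherwise.

The main theorem of Mahata and Hyder [1, Theorem 1] approximates $\mathbb K$ using $2d+1$ prolate spheroidal wave functions (PSWFs). Here $d>t_M$ is chosen so that the discarded eigenvalues are below $\epsilon$. The resulting SDP has size of order $d^2+M^2$. For fixed $t_M$, the eigenvalue asymptotics of [2] show that $d$ has order $\log(1/\epsilon)/\log\log(1/\epsilon)$. The effect of the truncation on the optimal value is not bounded in [1].

Our main result gives a relative error guarantee with an exponentially smaller dependence on the precision.

**Theorem 1.** *Let the instants be arbitrary and let $0<\epsilon<1/2$. The cone $\mathbb K_\epsilon$ constructed in Section II-B is described by linear equations and*

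$$O\big((1+t_M)\log(M+\log(1/\epsilon))\big)$$

*LMIs, each of order $O(M^4\log M)$. For every $\boldsymbol y\in\mathbb C^M$, the optimal value $v$ of*

$$\begin{aligned}\underset{w\in\mathbb R,\ \mathbf Q\in\mathbb K_\epsilon}{\text{minimize}}\quad&(w+\mathbf Q_{11})/2\\ \text{subject to}\quad&\begin{bmatrix}w&\boldsymbol y^*\\ \boldsymbol y&\mathbf Q\end{bmatrix}\succeq0\end{aligned}\tag{2}$$

*satisfies*

$$v\le\|\boldsymbol y\|_{\mathcal A}\le(1+\epsilon)v.\tag{3}$$

*From an optimal solution one obtains a measure $s$ that satisfies (1) exactly and has $\|s\|\le(1+\epsilon)v$. This takes one further SDP of the same order of size, Vandermonde decompositions, and one linear system.*

The orders of the LMIs depend on neither $\epsilon$ nor $t_M$. The size is linear in $t_M$, and it stays bounded when sampling instants merge.

The rate in $\epsilon$ cannot be improved. Let $\mathbb B$ be the unit ball of $\|\cdot\|_{\mathcal A}$. Let $S(\epsilon)$ be the least size of a system of LMIs and linear equations, in $\boldsymbol y$ and auxiliary variables, whose projection $\mathbb B'$ onto $\boldsymbol y$ satisfies $\mathbb B\subseteq\mathbb B'\subseteq(1+\epsilon)\mathbb B$.

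**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix instants such that the ratio of two nonzero ones is irrational. Then*

$$S(\epsilon)\ge c\log\log(1/\epsilon)$$

*along a sequence $\epsilon\to0$. If the ratio is not a Liouville number, the bound holds for all sufficiently small $\epsilon$.*

Liouville numbers form a null set. Hence $S(\epsilon)=\Theta(\log\log(1/\epsilon))$ for almost every set of $M\ge3$ instants, with the upper constant depending on $M$ and $t_M$.

The power of $M$ in Theorem 1 is large, so that theorem concerns high precision. For moderate precision we also prove the following.

**Proposition 1.** *For arbitrary instants and $0<\epsilon<1/2$, put $N=M+\lceil\log(1/\epsilon)\rceil$. Replace $\mathbb K_\epsilon$ in (2) by the cone of Appendix E, which is described by $\lceil4\pi t_M/N\rceil$ Toeplitz LMIs of order $16N+1$. Then the optimal value, multiplied by $1-\mathrm e^{-2N}$, satisfies (3) for every $\boldsymbol y$.*

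This program has size $O(N(N+t_M))$. When $\log(1/\epsilon)=O(t_M+M)$, that is at most a constant times the size in [1]. It is of smaller order when $N\ll t_M$.

### B. Contributions relative to the literature

For instants on a uniform grid, TVMA is exactly an SDP [3], [4], also when the frequencies are confined to a subinterval [1], [5]. The SDPs for arbitrary instants that we know of truncate a series for the atoms. PSWFs are used in [1] and its extensions [6], [7], and Fourier series in [8]. Theorem 1 instead describes the atoms implicitly, by a short system of quadratic equations.

The closest work on the dependence on precision is that of Fawzi, Saunderson and Parrilo [9]. They approximate the logarithm with $O(\sqrt{\log(1/\epsilon)})$ small LMIs. They also approximate the arithmetic-geometric mean (AGM), and other limits of quadratically convergent mean iterations, with $O(\log\log(1/\epsilon))$ LMIs. They credit Glineur with an earlier use of the AGM in conic approximation. The link between the AGM, theta functions and the logarithm is classical [10], [11].

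Those conic constructions rely on each step being monotone and concave. Our atoms oscillate, and a supporting hyperplane of $\mathbb K$ can touch the curve $\boldsymbol\Gamma$ at many points. The main new step is a proof that a moment relaxation of *fixed degree* stays accurate however long the system of equations becomes.

Scheiderer [12] showed that the closed convex hull of a semialgebraic curve can be described by LMIs whose order depends only on the ambient dimension. His theorem gives no bound on their number. Our relaxation has the form of the sparse moment relaxations of [13]; intermediate variables for compositions are used in [14].

Our estimate for exponential sums is a version of Turán's interpolation argument [15]. Separation-free polynomial approximation of such sums, which underlies Proposition 1, goes back to [16]; see [17] for sharp extrapolation bounds. Quantifier elimination was used to bound semidefinite descriptions from below in [18].

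## II. Theory

### A. Minimization of total variation

The following is a quantitative form of [1, Lemma 1]. It holds for any continuous family of atoms whose first component is $1$.

**Lemma 1.** *Every $s$ satisfying (1) gives a pair $w\in\mathbb R$, $\mathbf Q\in\mathbb K$ that satisfies the LMI in (2) and has cost $\|s\|$. Conversely, let $(w,\mathbf Q)$ satisfy that LMI, and let $\mathbf Q'=\int\boldsymbol\Gamma\,\mathrm d\mu\succeq\mathbf Q$ with $\mu$ positive. Then $\mathbf Q'\boldsymbol q=\boldsymbol y$ is solvable, and $\mathrm ds=\boldsymbol\gamma^*\boldsymbol q\,\mathrm d\mu$ satisfies (1) with $\|s\|\le(w\mathbf Q'_{11})^{1/2}$.*

*Proof:* For the first claim take $w=\|s\|$ and $\mathbf Q=\int\boldsymbol\Gamma\,\mathrm d|s|$. For the second, the LMI remains true with $\mathbf Q'$ in place of $\mathbf Q$. Hence $\boldsymbol y=\mathbf Q'\boldsymbol q$ for some $\boldsymbol q$ with $\boldsymbol q^*\mathbf Q'\boldsymbol q\le w$. Then $\int\boldsymbol\gamma\,\mathrm ds=\boldsymbol y$, and the Cauchy–Schwarz inequality gives $\|s\|^2\le\mathbf Q'_{11}\,\boldsymbol q^*\mathbf Q'\boldsymbol q$. ∎

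It therefore suffices to construct $\mathbb K_\epsilon\supseteq\mathbb K$ such that

$$\text{for each }\mathbf Q\in\mathbb K_\epsilon\text{ there is }\mathbf Q'\in\mathbb K\text{ with }\mathbf Q'\succeq\mathbf Q,\quad\mathbf Q'_{11}=(1+\epsilon)\mathbf Q_{11}.\tag{4}$$

### B. A finite parameterization of the cone

*1) Quadratic equations for the exponential:* A *network* with input $\xi$ is an ordered list of variables $z_j$, called nodes, each with one equation.

- The *product nodes* come first. Their equations are $z_j=z_kz_l$, where $k$ and $l$ are linear nodes.
- The *linear nodes* have equations $z_j=b_j\xi+\sum_{k<j}b_{jk}z_k$, with real coefficients and at most five nonzero $b_{jk}$.

Set $\operatorname{wt}(j)=1$ at product nodes and $\operatorname{wt}(j)=\sum_k|b_{jk}|\operatorname{wt}(k)$ at linear nodes. The *gain* of the network is the largest weight of a linear node.

**Lemma 2.** *There are absolute constants $a,c_0\in(0,1]$ with the following property. For each $0<\delta<1/4$ there is a network with $O(\log\log(1/\delta))$ nodes and gain at most $1/20$. It has a solution $z_j=F_j(\xi)$, holomorphic in $|\xi|<1$, with $F_j(0)=0$ and $|F_j|\le1$. At one linear node $o$,*

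$$|1+aF_o(\xi)-\mathrm e^{c_0\xi}|\le\delta\qquad(|\xi|<1).$$

The network is written out in Appendix B.

*2) Passing to matrices:* Let $\tau_1,\dots,\tau_m$ be the distinct differences $t_j-t_l$, so that $3\le m\le M^2$. Put $c_1=c_0/56$ and $H=\lceil\pi t_M/c_1\rceil$. Divide $[-1/2,1/2]$ into $H$ equal bands with centers $f_h$. On band $h$ write $f=f_h+x/(2H)$ with $x\in[-1,1]$.

Let $\omega_j=\pi\tau_j/H$, so that $|\omega_j|\le c_1$. Let $V$ be the space of real-valued functions in the complex span of the $\mathrm e^{\mathrm i\omega_jx}$. Functionals on $V$ are extended complex-linearly and applied to matrices entrywise. The entries of $\boldsymbol\Gamma(f_h+x/(2H))$ belong to $V+\mathrm iV$.

Let $\Omega$ be the $m\times m$ upper bidiagonal matrix with diagonal entries $\mathrm i\omega_j$ and superdiagonal entries $c_1$. The entries of $\mathrm e^{x\Omega}$ are scaled divided differences of the exponentials, and they remain well conditioned when lags merge. Let $\mathbb A$ be the commutative $m$-dimensional algebra of polynomials in $\Omega$.

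We write $\|Z\|$ for the operator norm, $\operatorname{tr}=m^{-1}\operatorname{Tr}$, and $\|Z\|_2^2=\operatorname{tr}(Z^*Z)$. Define

$$\mathrm e^{\kappa_0}=2m^3\Big(\frac{8(m+1)}{c_1}\Big)^m,\quad\kappa=\kappa_0+2,\quad D=\lceil8\kappa\rceil+2,\quad n=4D,\quad\delta=\frac{\epsilon\,\mathrm e^{-\kappa_0}}3.$$

Take the network of Lemma 2 for this $\delta$, and substitute $\xi=x\Omega/c_0$. On the disc $\mathbb D=\{x\in\mathbb C:|x|\le14\}$ we have $\|x\Omega/c_0\|\le1/2$. The functions $\zeta_j(x)=F_j(x\Omega/c_0)$ take values in $\mathbb A$, are holomorphic near $\mathbb D$, and solve the network equations. Cauchy's coefficient bounds give

$$\|\zeta_j(x)\|\le1,\qquad\|\mathbf I+a\zeta_o(x)-\mathrm e^{x\Omega}\|\le\delta\qquad(x\in\mathbb D).\tag{5}$$

*3) The relaxation:* Give node $j$ an indeterminate $Z_j\in\mathbb A$, with $2m$ real coordinates. Let $\boldsymbol v_j$ list the constant $1$ and the real coordinates of the at most six indeterminates in equation $j$. Let $\mathcal P_j$ be the space of real polynomials $\boldsymbol v_j^{\mathsf T}A(x)\boldsymbol v_j$, where $A$ is a symmetric matrix polynomial of degree at most $n$. Write $T_p$ for the Chebyshev polynomials.

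A linear functional $L$ on $\sum_j\mathcal P_j$ is *admissible* if the following conditions hold.

- **(A1)** For each $j$, the block Toeplitz matrix $\big[L(T_{|p-q|}(x)\boldsymbol v_j\boldsymbol v_j^{\mathsf T})\big]_{p,q=0}^n$ is positive semidefinite.
- **(A2)** For each $j$, $L$ vanishes on every element of $\mathcal P_j$ that is a multiple of a real coordinate of the difference of the two sides of equation $j$.
- **(A3)** For each product node $z_j=z_kz_l$ and every $\mathbb A$-valued polynomial $R(x)$ of degree at most $D$,
$$L\big(\|Z_l-R\|_2^2-\|Z_j-Z_kR\|_2^2\big)\ge0.$$

Condition (A3) asks that a quadratic function of the real coefficients of $R$ be nonnegative. It is thus one LMI of order $2m(D+1)+1$.

Let $\mathbb L$ be the convex cone of real linear functionals $\ell$ on $V$ for which some admissible $L$ satisfies

$$\ell(1)=L(1),\qquad\|\ell(\mathrm e^{x\Omega})-L(\mathbf I+aZ_o)\|\le\delta L(1).\tag{6}$$

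The inequality in (6) is an LMI of order $2m$. Finally, define

$$\mathbb K_\epsilon=\Big\{\sum_{h=1}^H\ell_h\big(\boldsymbol\Gamma(f_h+x/(2H))\big):\ \ell_1,\dots,\ell_H\in\mathbb L\Big\}.$$

We identify a measure on $[-1,1]$ with the functional it defines on $V$. Let $\lambda$ be the uniform probability measure on $[-1,1]$.

**Lemma 3.** *The cone $\mathbb L$ contains every positive measure, and $\{\ell\in\mathbb L:\ell(1)\le1\}$ is compact.*

*Given $\ell\in\mathbb L$, let $\vartheta\ge0$ be the largest number such that $\ell-\vartheta\lambda\in\mathbb L$. Let $L$ be an admissible functional satisfying (6) for $\ell-\vartheta\lambda$. Let $\sigma$ be a positive atomic measure on $[-1,1]$ that agrees with $L$ on polynomials in $x$ of degree at most $n$. Then $\sigma+\vartheta\lambda$ has mass $\ell(1)$, and*

$$\Big|\ell(g)-\int g\,\mathrm d(\sigma+\vartheta\lambda)\Big|\le\epsilon\,\ell(1)\int|g|\,\mathrm d\lambda\qquad(g\in V).\tag{7}$$

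Appendix C contains the proof. Such a $\sigma$ always exists. The Vandermonde decomposition of the Toeplitz matrix $[L(T_{|p-q|})]\succeq0$ gives angles $\theta_k$ and positive weights, and we place these weights at the points $\cos\theta_k$. Subtracting $\vartheta\lambda$ corresponds to subtracting the smallest eigenvalue before a Vandermonde decomposition, as in [19].

*Proof of Theorem 1:* Each of the $H=O(1+t_M)$ bands uses

$$O(\log\log(1/\delta))=O(\log(M+\log(1/\epsilon)))$$

LMIs. Their orders are $O(mn)=O(M^4\log M)$. By Lemma 3, $\mathbb K\subseteq\mathbb K_\epsilon$, and the minimum in (2) is attained.

Given $\mathbf Q\in\mathbb K_\epsilon$, apply Lemma 3 to each $\ell_h$. All the $\vartheta_h$ are found by one SDP. Put

$$\mu_h=\sigma_h+(\vartheta_h+\epsilon\ell_h(1))\lambda.$$

This positive measure has mass $(1+\epsilon)\ell_h(1)$. By (7), $\int g\,\mathrm d\mu_h\ge\ell_h(g)$ for every $g\in V$ that is nonnegative on $[-1,1]$. In particular this holds for $g=|\boldsymbol q^*\boldsymbol\gamma(f_h+x/(2H))|^2$, for every $\boldsymbol q$.

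Transfer each $\mu_h$ to its band and add these measures to obtain $\mu$. Then $\mathbf Q'=\int\boldsymbol\Gamma\,\mathrm d\mu$ satisfies (4). Lemma 1 now gives (3) and the measure $s$. ∎

The measure $s$ consists of finitely many lines and an absolutely continuous part. By Carathéodory's theorem, there is also a solution of (1) with at most $2M+1$ lines and no larger total variation.

### C. Noisy data and gridless SPICE

The denoising program and the gridless SPICE program of [1, (15) and (18)] are both optimizations over $\mathbb K$. Their constraints are preserved when the matrix in $\mathbb K$ increases in the semidefinite order. Their costs are sums of nonnegative terms, and this matrix enters them only through $\mathbf Q_{11}$ or $\operatorname{Tr}\mathbf Q=M\mathbf Q_{11}$.

Hence, by (4), replacing $\mathbb K$ with $\mathbb K_\epsilon$ lowers either optimal value by a factor of at most $1+\epsilon$. The matrix $\mathbf Q'$ then gives a feasible point of the original program whose cost is within that factor of the optimum.

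## III. Conclusions

TVMA from arbitrary instants can be solved to relative accuracy $\epsilon$ by an SDP whose size, for fixed instants, is $O(\log\log(1/\epsilon))$. This rate is optimal for almost every set of at least three instants. The results concern the size of the formulation in exact arithmetic, and we make no claim about numerical performance. The best dependence on $M$ remains open.

## Appendix

### A. Two estimates for exponential sums

**Lemma 4.** *Let $g(x)=\sum_{j=1}^md_j\mathrm e^{\mathrm i\omega_jx}$ with any distinct real $\omega_j$, and let $N\ge\max(m,4\max_j|\omega_j|)$. For every entire function $\Phi$,*

$$\Big|\sum_jd_j\Phi(\mathrm i\omega_j)\Big|\le N8^m\max_{|z|\le N}|\Phi(z)|\int_0^1|g(x)|\,\mathrm dx.$$

*Proof:* Normalize the maximum to $1$. The points $\eta_j=\mathrm e^{\mathrm i\omega_j/N}$ are distinct and satisfy $|\eta_j-1|\le1/4$. Fix $x_0\in[0,1/N]$. The function $\psi(\eta)=\Phi(N\log\eta)\eta^{-Nx_0}$ is holomorphic and bounded by $2$ on $|\eta-1|\le1/2$.

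By Cauchy's formula, its divided difference at $\eta_1,\dots,\eta_{p+1}$ has modulus at most $4^{p+1}$. The coefficients of $\prod_{j\le p}(\eta-\eta_j)$ have modulus at most $2^p$. So the Newton interpolant $\sum_{l<m}\psi_l\eta^l$ of $\psi$ at the $\eta_j$ has $|\psi_l|\le8^m$. Moreover,

$$\sum_jd_j\Phi(\mathrm i\omega_j)=\sum_jd_j\mathrm e^{\mathrm i\omega_jx_0}\psi(\eta_j)=\sum_{l<m}\psi_l\,g(x_0+l/N).$$

Take absolute values and average over $x_0$. ∎

**Lemma 5.** *Every $g\in V$ can be written as $g(x)=\operatorname{tr}(G\mathrm e^{x\Omega})$ with $\|G\|\le\mathrm e^{\kappa_0}\int|g|\,\mathrm d\lambda$.*

*Proof:* By Opitz's formula [20], $[\mathrm e^{x\Omega}]_{1,p+1}$ equals $c_1^p$ times the divided difference of $z\mapsto\mathrm e^{zx}$ at $\mathrm i\omega_1,\dots,\mathrm i\omega_{p+1}$. For $g=\sum_jd_j\mathrm e^{\mathrm i\omega_jx}$, Newton's interpolation formula gives

$$g=\sum_{p<m}g_p[\mathrm e^{x\Omega}]_{1,p+1},\qquad g_p=c_1^{-p}\sum_jd_j\prod_{l\le p}(\mathrm i\omega_j-\mathrm i\omega_l).$$

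Lemma 4 with $N=m$ yields $|g_p|\le2m(8(m+1)/c_1)^m\int|g|\,\mathrm d\lambda$. Let $G$ have first column $(mg_p)_p$ and zeros elsewhere. ∎

### B. Proof of Lemma 2

Throughout this proof $C$ denotes absolute constants.

*1) Theta function identities:* For $\operatorname{Re}u>0$ let

$$\theta_3(u)=\sum_{k\in\mathbb Z}\mathrm e^{-\pi k^2u},\qquad\theta_2(u)=\sum_{k\in\mathbb Z}\mathrm e^{-\pi(k+1/2)^2u}.$$

We use the classical identities [10, Ch. 2]

$$\theta_3(u/2)^2=\theta_3(u)^2+\theta_2(u)^2,\quad\theta_2(u/2)^2=2\theta_2(u)\theta_3(u),\quad\theta_3(u)^2=u^{-1}\theta_3(1/u)^2.\tag{8}$$

For $0<u\le1$, both functions are comparable to $u^{-1/2}$. For $u\ge1/2$, $\theta_3(u)$ is comparable to $1$ and $\theta_2(u)$ to $\mathrm e^{-\pi u/4}$.

Let $N=2^J$ with $J\ge1$. For $0\le k\le2J$ put $u_k=2^{J-k}$ and $r_k=\max(u_k,1)$. For $|\xi|\le1/2$ define $A_k(\xi)$ and $B_k(\xi)$ by

$$\frac{\theta_3(u_k(1+\xi/N))}{\theta_3(u_k)}=1+\frac{A_k}N,\qquad\frac{\theta_2(u_k(1+\xi/N))}{\theta_2(u_k)}=1+\frac{r_kB_k}N.$$

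Since $|\theta_j(u)|\le\theta_j(\operatorname{Re}u)$, the first ratio is bounded by $C$ on $|\xi|\le N/2$, and the second on $|\xi|\le N/(2r_k)$. Schwarz's lemma gives $|A_k|,|B_k|\le C|\xi|$.

Put $\alpha_k=\theta_2(u_k)^2/\theta_3(u_{k+1})^2\in(0,1)$. The decay of $\theta_2$ gives $\alpha_kr_k^2\le C$. With $\boldsymbol a_k=[A_k\ B_k]^{\mathsf T}$, the first two identities in (8) become

$$\boldsymbol a_{k+1}=\mathbf S_k\boldsymbol a_k+\boldsymbol q_k,\tag{9}$$

where

$$\mathbf S_k=\begin{bmatrix}1-\alpha_k&\alpha_kr_k\\ \frac1{2r_{k+1}}&\frac{r_k}{2r_{k+1}}\end{bmatrix},\qquad\boldsymbol q_k=\frac1{2N}\begin{bmatrix}(1-\alpha_k)A_k^2+\alpha_kr_k^2B_k^2-A_{k+1}^2\\ \frac{r_k}{r_{k+1}}A_kB_k-r_{k+1}B_{k+1}^2\end{bmatrix}.$$

Let $W=\xi/(1+\xi/N)$. Then $W=\xi-\xi W/N$, and the third identity in (8) gives

$$(1+A_{2J}/N)^2=(1-W/N)\,\theta_3(N-W)^2/\theta_3(N)^2.$$

The leading terms of the theta series now show that

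$$A_0=O(\mathrm e^{-N}),\quad B_0=\mathrm e^{-\pi\xi/4}-1+O(\mathrm e^{-N}),\quad2A_{2J}+\frac{A_{2J}^2}N+W=O(\mathrm e^{-N}).\tag{10}$$

*2) A network of bounded gain:* The matrices $\mathbf S_k$ are entrywise nonnegative. For $k<J$ their row sums are at most $1+C/r_k$, and $\sum_{k<J}1/r_k<1$. For $k\ge J$ they are stochastic. Hence every product $\mathbf S_k\mathbf S_{k-1}\cdots\mathbf S_l$ has row sums at most $C$. The absolute values of the coefficients in $\boldsymbol q_k$ sum to at most $Cr_k/N$, and $\sum_{k<2J}r_k/N\le3$.

Let $\boldsymbol p_k=\mathbf S_{k-1}\cdots\mathbf S_0[0\ 1]^{\mathsf T}$. Its second component is at least $1$ for $k\le J$. Therefore both components are at least $\min(\alpha_J,1/2)$ for $k>J$. This is a positive absolute constant, because $u_J=1$.

Take product nodes $XW$, $A_k^2$, $B_k^2$ and $A_kB_k$. Take the following linear nodes, in this order, reading $\boldsymbol q_k$ as a combination of product nodes:

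$$\begin{aligned}X&=\xi,\qquad W=\xi-XW/N,\\ \boldsymbol g_0&=0,\qquad\boldsymbol g_{k+1}=\mathbf S_k\boldsymbol g_k+\boldsymbol q_k,\\ B&=-\big(W/2+A_{2J}^2/(2N)+\boldsymbol g_{2J}(1)\big)/\boldsymbol p_{2J}(1),\\ \boldsymbol a_k&=\boldsymbol p_kB+\boldsymbol g_k.\end{aligned}$$

There are $O(J)$ nodes, and each linear equation has at most five nodes on its right side. By the preceding bounds, the gain is at most an absolute constant $C_0\ge1$.

*3) An exact solution:* Define a map $\Psi$ on assignments of functions to the linear nodes. It forms the products and then evaluates the linear equations in order. On assignments bounded by $a:=1/(20C_0)$, its Lipschitz constant in the supremum norm is at most $2aC_0=1/10$.

Let $\boldsymbol z^\circ$ be the assignment given by the functions in part 1, with $X=\xi$, with $B=B_0$, and with $\boldsymbol g_k$ defined by its recursion. Then $\|\boldsymbol z^\circ(\xi)\|_\infty\le C|\xi|$. By (9) and (10), these functions satisfy $\boldsymbol a_k=\boldsymbol p_kB_0+\boldsymbol g_k+O(\mathrm e^{-N})$. The last relation in (10) then gives $\Psi(\boldsymbol z^\circ)=\boldsymbol z^\circ+O(\mathrm e^{-N})$.

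Choose an absolute $c_2\in(0,1/2]$ such that $\|\boldsymbol z^\circ\|_\infty\le a/2$ on $|\xi|<c_2$. Work with bounded holomorphic functions on this disc that vanish at $0$. For large $N$, $\Psi$ is a contraction of the closed ball of radius $a/2$ about $\boldsymbol z^\circ$ into itself. Its fixed point solves the network exactly, is bounded by $a$, and differs from $\boldsymbol z^\circ$ by $O(\mathrm e^{-N})$.

Replace $\xi$ by $-c_2\xi$, divide the linear nodes by $a$, and divide the product nodes by $a^2$. The gain becomes at most $aC_0=1/20$. Let $o$ be the node $B$, and let $c_0=\pi c_2/4$. By (10), the lemma holds when $N$ is the least power of two exceeding $C+\log(1/\delta)$. ∎

### C. Proof of Lemma 3

*1) Preliminary consequences of admissibility:* The matrix Carathéodory–Toeplitz theorem [21] states that the blocks of a positive semidefinite block Toeplitz matrix are Fourier coefficients of a positive semidefinite matrix measure on the circle. Apply it to (A1) and substitute $x=\cos\theta$. This gives a positive semidefinite matrix measure $\Sigma_j$ on $[-1,1]$ with

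$$L(\boldsymbol v_j^{\mathsf T}A\boldsymbol v_j)=\int\operatorname{Tr}(A\,\mathrm d\Sigma_j).$$

Consequently:

**(P)** $L$ preserves every inequality between elements of $\mathcal P_j$ that holds for all $x\in[-1,1]$ and all values of the indeterminates. Likewise, $|\Psi|\le\Psi'$ implies $|L(\Psi)|\le L(\Psi')$ for $\Psi\in\mathcal P_j+\mathrm i\mathcal P_j$ and $\Psi'\in\mathcal P_j$.

In particular, $[Y]:=L(\|Y\|_2^2)^{1/2}$ is a seminorm on matrix expressions that are affine in the indeterminates of one equation and have degree at most $2D$ in $x$. By (A2), it is unchanged when the difference of the two sides of that equation, if linear, is added to $Y$.

For a positive measure $\mu$, set $L(\Psi)=\int\Psi(x,\zeta(x))\,\mathrm d\mu(x)$. Condition (A1) holds because $[\cos((p-q)\theta)]\succeq0$. Condition (A2) holds because the $\zeta_j$ solve the network. Conditions (A3) and (6) follow from (5). Hence $\mu\in\mathbb L$.

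To prove compactness, suppose that $L(1)\le1$. At a product node, (A3) with $R=0$ gives $[Z_j]\le[Z_l]$. At a linear node, $[Z_j]\le|b_j|+\sum_k|b_{jk}|[Z_k]$. Since the gain is below $1$, all $[Z_j]$ are bounded independently of $L$. Then (A1) bounds $L$, and (6) with Lemma 5 bounds $\ell$. All the constraints are closed, so compactness follows.

*2) Interpolation adapted to a nonnegative function:*

**Lemma 6.** *Let $u$ be holomorphic near $\mathbb D$ and real on the real axis, with $|u|\le1$ on $\mathbb D$. Suppose that $u\ge0$ on $[-1,1]$ and $\max_{[-1,1]}u\ge\mathrm e^{-\kappa}$. Then there are a real polynomial $\rho$ of degree at most $D$, and a Hermite interpolation operator $\mathcal I$ onto polynomials of degree less than $D$, such that on $[-1,1]$*

$$0\le\rho\le u/100,\qquad\|G-\mathcal IG\|\le\rho\,\max_{\mathbb D}\|G\|\tag{11}$$

*for every matrix function $G$ holomorphic near $\mathbb D$.*

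*Proof:* Let $p$ be the monic polynomial whose roots are the zeros of $u$ in $|x|\le2$, counted with multiplicity. Let $\nu$ be its degree. The polynomial $p$ is real, and $u/p$ has constant sign on $[-1,1]$. Change the sign of $p$ if necessary so that $p\ge0$ there.

The maximum principle gives $|u/p|\le12^{-\nu}$ on $\mathbb D$. At some point of $[-1,1]$ we have $u/p\ge\mathrm e^{-\kappa}3^{-\nu}$. Hence $4^\nu\le\mathrm e^\kappa$, so $\nu<D$, and $-\log|u/p|\le2\kappa$ at that point. The function $-\log|u/p|$ is nonnegative and harmonic in $|x|<2$. Harnack's inequality bounds it by $18\kappa$ on $[-1,1]$.

Put $\rho=12^{-D}p$. Then $\rho\le12^{-D}\mathrm e^{18\kappa}u\le u/144$ on $[-1,1]$. Let $\mathcal I$ interpolate at the roots of $P=x^{D-\nu}p$. Hermite's remainder formula reads

$$G(x)-\mathcal IG(x)=\frac{P(x)}{2\pi\mathrm i}\oint_{|z|=14}\frac{G(z)\,\mathrm dz}{P(z)(z-x)}.$$

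Here $|P(x)|\le p(x)$, $|P(z)|\ge14\cdot12^{D-1}$ and $|z-x|\ge13$. This proves (11). ∎

*3) An error bound independent of the length of the network:*

**Lemma 7.** *Let $\rho$ and $\mathcal I$ be as in Lemma 6, and let $L$ be admissible. For every constant matrix $G$,*

$$\big|L\big(\operatorname{tr}(G(Z_o-\mathcal I\zeta_o))\big)\big|\le\|G\|\,L(\rho).$$

*Proof:* Put $R_j=\mathcal I\zeta_j$ and $E_j=Z_j-R_j$. Let $\mathcal G$ be the set of $m\times m$ matrix functions that are holomorphic near $\mathbb D$ and have norm at most $1$ on $\mathbb D$. It contains the $\zeta_j$ and is closed under products. On $[-1,1]$ we have $\rho\le1/100$, and (11) gives

$$\|\mathcal IG\|\le1.01,\qquad\|(\mathcal IG)(\mathcal IG')-\mathcal I(GG')\|\le4\rho\qquad(G,G'\in\mathcal G).\tag{12}$$

The operator $\mathcal I$ is linear and fixes $x$. So at a linear node, $E_j-\sum_kb_{jk}E_k$ is exactly the difference of the two sides of equation $j$. Every polynomial to which we apply $L$ below has degree at most $4D=n$ in $x$.

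*Second moments.* Let $\eta$ and $\eta'$ be the maxima of $[E_j]$ over the linear nodes and the product nodes, respectively. At a linear node, $[E_j]\le\sum_k|b_{jk}|[E_k]$. Induction along the nodes gives $\eta\le\eta'/20$.

At a product node $z_j=z_kz_l$, write

$$E_j=(Z_j-Z_kR_l)+E_kR_l+(R_kR_l-R_j).$$

By (A3), the first term has seminorm at most $[E_l]$. By (P) and (12), the second has seminorm at most $1.01[E_k]$. The third has seminorm at most $L(16\rho^2)^{1/2}\le L(\rho)^{1/2}$. Thus $\eta'\le3\eta+L(\rho)^{1/2}$, and therefore

$$\eta^2\le L(\rho).\tag{13}$$

*First moments.* Define

$$\beta_j=\sup_{G\in\mathcal G}\big|L\big(\operatorname{tr}((\mathcal IG)E_j)\big)\big|.$$

This is finite, since $\mathcal IG$ ranges over a bounded set of polynomials of degree less than $D$. Let $\beta$ and $\beta'$ be its maxima over the linear nodes and the product nodes. Condition (A2) gives $\beta\le\beta'/20$, as before.

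At a product node, commutativity of $\mathbb A$ gives

$$E_j=(Z_j-Z_kZ_l)+R_kE_l+R_lE_k+E_kE_l+(R_kR_l-R_j).$$

Multiply by $\tilde G=\mathcal IG$ and apply $L\circ\operatorname{tr}$. We bound the five contributions.

- The first vanishes by (A2).
- For the second, write $\tilde GR_k=\mathcal I(G\zeta_k)+\Delta$, where $\|\Delta\|\le4\rho$ by (12). Pointwise,
$$|\operatorname{tr}(\Delta E_l)|\le4\rho\|E_l\|_2\le\rho+\|E_l\|_2^2.$$
By (P) and (13), this contribution has modulus at most $\beta+2L(\rho)$. The third has the same bound.
- For the fourth, $|\operatorname{tr}(\tilde GE_kE_l)|\le\|E_k\|_2^2+\|E_l\|_2^2$, which gives at most $2L(\rho)$.
- The fifth gives at most $5L(\rho)$, by (12).

Hence $20\beta\le\beta'\le2\beta+11L(\rho)$, so $\beta\le L(\rho)$. Since $\mathcal I$ fixes constants and $o$ is a linear node, the lemma follows. ∎

*4) The main proof:* The number $\vartheta$ exists by compactness and lies in $[0,\ell(1)]$. Put $\ell'=\ell-\vartheta\lambda$. The measure $\sigma$ has mass $L(1)=\ell(1)-\vartheta$, which proves the claim about mass.

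The functional $\ell'$ is not interior to the cone of positive measures in the dual of $V$, since otherwise $\vartheta$ could be increased. By separation, there is a nonzero $g_0\in V$ with $g_0\ge0$ on $[-1,1]$ and $\ell'(g_0)\le0$.

Use Lemma 5 and rescale so that $g_0=\operatorname{tr}(G_0\mathrm e^{x\Omega})$ with $\|G_0\|=1/4$. Then $\max_{[-1,1]}g_0\ge\mathrm e^{-\kappa_0}/4\ge\mathrm e^{-\kappa}$. Define

$$U(Z)=\operatorname{Re}\operatorname{tr}\big(G_0(\mathbf I+aZ)\big)+\delta/4.$$

By (6), $L(U(Z_o))\le\ell'(g_0)+\delta L(1)/2\le\delta L(1)/2$.

With $\varphi=\operatorname{tr}(G_0(\mathbf I+a\zeta_o))$, the function $U(\zeta_o(x))$ on $[-1,1]$ has the holomorphic extension

$$u(x)=\tfrac12\big(\varphi(x)+\overline{\varphi(\bar x)}\big)+\delta/4.$$

By (5), $|u|\le1$ on $\mathbb D$ and $u\ge g_0$ on $[-1,1]$. So Lemma 6 applies to $u$.

Let $R_o=\mathcal I\zeta_o$. By (11), the polynomial $U(R_o)$ is at least $u-\rho/4\ge99\rho$ on $[-1,1]$. Property (P) and Lemma 7 give

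$$L(U(Z_o))\ge L(U(R_o))-L(\rho)/4\ge98L(\rho).$$

Comparing the two bounds yields $L(\rho)\le\delta L(1)/100$.

Since $\sigma$ agrees with $L$ on $1$, $R_o$ and $\rho$, we can write

$$\begin{aligned}\ell'(\mathrm e^{x\Omega})-\int\mathrm e^{x\Omega}\mathrm d\sigma={}&\big(\ell'(\mathrm e^{x\Omega})-L(\mathbf I+aZ_o)\big)+aL(Z_o-R_o)\\&+a\int(R_o-\zeta_o)\,\mathrm d\sigma+\int(\mathbf I+a\zeta_o-\mathrm e^{x\Omega})\,\mathrm d\sigma.\end{aligned}$$

Take any $g=\operatorname{tr}(G\mathrm e^{x\Omega})\in V$ as in Lemma 5, and pair this identity with $G$. Bound the four terms by (6), Lemma 7, (11) and (5), respectively. We obtain

$$\Big|\ell'(g)-\int g\,\mathrm d\sigma\Big|\le\|G\|\big(2\delta L(1)+2L(\rho)\big)\le3\delta\,\mathrm e^{\kappa_0}\ell(1)\int|g|\,\mathrm d\lambda.$$

By the choice of $\delta$, this is (7). ∎

### D. Proof of Theorem 2

Let $\alpha=t_j$ and $\beta=t_l$ have an irrational ratio. Here $C$ is absolute, while $C'$ and the constants in $O(\cdot)$ may depend on $\alpha$ and $\beta$. Let $\epsilon$ be small, and let $\mathbb B'$ have a description of size $S$.

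*1) A thin planar set:* Define

$$\Sigma=\{(\operatorname{Re}\boldsymbol y(j),\operatorname{Re}\boldsymbol y(l)):\ \boldsymbol y\in\mathbb B',\ \operatorname{Re}\boldsymbol y(1)\ge1,\ |\boldsymbol y(j)|\ge1,\ |\boldsymbol y(l)|\ge1\}.$$

It contains the curve $\mathcal C=\{(\cos2\pi\alpha f,\cos2\pi\beta f):|f|\le1/2\}$.

For $\boldsymbol y$ as in the definition of $\Sigma$, write $\hat{\boldsymbol y}=\boldsymbol y/(1+\epsilon)=\mathbb E[\phi\boldsymbol\gamma(f)]$, where $f$ and the unimodular number $\phi$ are random. Each of

$$\mathbb E|\phi-1|^2,\qquad\mathbb E|\phi\mathrm e^{\mathrm i2\pi\alpha f}-\hat{\boldsymbol y}(j)|^2,\qquad\mathbb E|\phi\mathrm e^{\mathrm i2\pi\beta f}-\hat{\boldsymbol y}(l)|^2$$

is at most $2\epsilon$. For some outcome, all three squares are at most $6\epsilon$. Thus $\Sigma$ lies within $6\sqrt\epsilon$ of $\mathcal C$ in each coordinate, and its area is $O(\sqrt\epsilon)$. It follows that every point of $\mathcal C$ is within $O(\epsilon^{1/4})$ of the boundary of $\Sigma$.

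*2) The degree of the boundary:* Let $X_k$ be the values of the matrices in the LMIs. Since $\mathbb B'$ is bounded, $\boldsymbol y$ is an affine function of $(X_k)$ on the solution set of the linear equations; otherwise $\mathbb B'$ would contain a line. Write $X_k=U_kU_k^*$, using at most $2S$ real variables. Combine the affine constraints on $(X_k)$ into one quartic equation. Then $\Sigma$ is defined by at most $2S$ existential quantifiers and six polynomials of degree at most four.

We use the following case of quantifier elimination [22]. A formula with two free variables, $k$ existential quantifiers, and boundedly many polynomials of bounded degree is equivalent to a quantifier-free formula with at most $2^{Ck}$ polynomials of degree at most $2^{Ck}$. Multiplying the nonzero ones gives a nonzero polynomial $P$ of degree at most $2^{CS}$ that vanishes on the boundary of $\Sigma$.

*3) A lower bound on the degree:* Let $D\ge2^{CS}$ be an integer such that

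$$|p\alpha+q\beta|\ge\mathrm e^{-D}\quad\text{for all integers with }0<\max(|p|,|q|)\le2D.\tag{14}$$

Expand $P$ in products of Chebyshev polynomials, and normalize its largest coefficient to have modulus $1$. Its gradient on $[-2,2]^2$ is at most $\mathrm e^{O(D)}$. By part 1,

$$g(x)=P(\cos\pi\alpha x,\cos\pi\beta x)\quad\text{satisfies}\quad|g|\le\mathrm e^{O(D)}\epsilon^{1/4}\ \text{ on }[0,1].$$

The function $g$ is an exponential sum on the $(2D+1)^2$ frequencies $\pi(p\alpha+q\beta)$ with $|p|,|q|\le D$. By (14), they are at least $\mathrm e^{-D}$ apart. One coefficient has modulus at least $1/4$. Apply Lemma 4 with $N=O(D^2)$, taking for $\Phi$ the Lagrange polynomial that selects this coefficient. This gives $1/4\le\mathrm e^{O(D^3)}\epsilon^{1/4}$, that is,

$$\log(1/\epsilon)\le C'D^3.\tag{15}$$

If $\alpha/\beta$ is not a Liouville number, (14) holds for all $D$ beyond some $D_0$. Take $D=\max(D_0,\lceil2^{CS}\rceil)$. For small $\epsilon$, (15) forces $2^{CS}\ge(\log(1/\epsilon))^{1/4}$.

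For an arbitrary irrational ratio, let $Q$ be a large denominator of one of its convergents, and put $D=\lfloor(Q-1)/2\rfloor$. The best approximation property of convergents bounds the left side of (14) below by $\beta/(2Q)$. So (14) holds for infinitely many $D$. For such $D>C'$, take $\epsilon=\exp(-D^4)$. Then (15) fails, so $2^{CS}>D=(\log(1/\epsilon))^{1/4}$. Both assertions follow. ∎

### E. Proof of Proposition 1

Use $H=\lceil4\pi t_M/N\rceil$ equal bands with centers $f_h$. Let $\boldsymbol\gamma_h(x)$ be the Taylor polynomial of degree $8N$ of $\boldsymbol\gamma(f_h+x/(2H))$ at $x=0$. Its first component is $1$.

The cone consists of the matrices $\sum_hL_h(\boldsymbol\gamma_h\boldsymbol\gamma_h^*)$, where each $L_h$ is a real functional on polynomials of degree at most $16N$ with $[L_h(T_{|p-q|})]_{p,q=0}^{16N}\succeq0$. These $L_h$ are exactly the functionals given by positive measures on $[-1,1]$. By Lemma 1, the optimal value $\tilde v$ is the atomic norm for the atoms $\boldsymbol\gamma_h(x)$.

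Fix $\boldsymbol q\in\mathbb C^M$ and $x\in[-1,1]$. On each band, $\boldsymbol q^*\boldsymbol\gamma$ is a sum of $M$ exponentials with $|\omega_j|\le N/4$. Apply Lemma 4 with $\Phi(z)=\sum_{k>8N}(zx)^k/k!$, which is bounded by $\mathrm e^{(\mathrm e-8)N}$ on $|z|\le N$. Since $N8^M\mathrm e^{(\mathrm e-8)N}\le\epsilon':=\mathrm e^{-2N}$, we get

$$\big|\boldsymbol q^*\big(\boldsymbol\gamma(f_h+x/(2H))-\boldsymbol\gamma_h(x)\big)\big|\le\epsilon'\max_{|f|\le1/2}|\boldsymbol q^*\boldsymbol\gamma(f)|.$$

The ratio of the two dual norms therefore lies in $[1-\epsilon',1+\epsilon']$. Hence

$$(1-\epsilon')\tilde v\le\|\boldsymbol y\|_{\mathcal A}\le(1+\epsilon')\tilde v.$$

Finally, $\epsilon'\le\epsilon/50$ gives $(1+\epsilon')/(1-\epsilon')\le1+\epsilon$. ∎

## References

[1] K. Mahata and M. M. Hyder, "Frequency estimation from arbitrary time samples," *IEEE Trans. Signal Process.*, vol. 64, no. 21, pp. 5634–5643, 2016.

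[2] H. Widom, "Asymptotic behavior of the eigenvalues of certain integral equations. II," *Arch. Rational Mech. Anal.*, vol. 17, pp. 215–229, 1964.

[3] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, no. 6, pp. 906–956, 2014.

[4] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, pp. 7465–7490, 2013.

[5] Z. Yang and L. Xie, "Frequency-selective Vandermonde decomposition of Toeplitz matrices with applications," *Signal Process.*, vol. 142, pp. 157–167, 2018.

[6] H. Hezave, M. Javadzadeh, and M. H. Kahaei, "Sparse signal reconstruction using blind super-resolution with arbitrary sampling," *IEEE Signal Process. Lett.*, vol. 27, pp. 615–619, 2020.

[7] M. Javadzadeh Jirhandeh and M. H. Kahaei, "Super-resolution DOA estimation for wideband signals using arbitrary linear arrays without focusing matrices," arXiv:2103.03244, 2021.

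[8] A. Govinda Raj and J. H. McClellan, "Single snapshot super-resolution DOA estimation for arbitrary array geometries," arXiv:1810.00017, 2018.

[9] H. Fawzi, J. Saunderson, and P. A. Parrilo, "Semidefinite approximations of the matrix logarithm," *Found. Comput. Math.*, vol. 19, pp. 259–296, 2019.

[10] J. M. Borwein and P. B. Borwein, *Pi and the AGM*. Wiley, 1987.

[11] T. Sasaki and Y. Kanada, "Practically fast multiple-precision evaluation of log(x)," *J. Inf. Process.*, vol. 5, pp. 247–250, 1982.

[12] C. Scheiderer, "Convex hulls of curves in $n$-space," arXiv:2410.02359, 2024.

[13] H. Waki, S. Kim, M. Kojima, and M. Muramatsu, "Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity," *SIAM J. Optim.*, vol. 17, pp. 218–242, 2006.

[14] L. Balada Gaggioli, D. Henrion, and M. Korda, "Composition and tensor train structure in polynomial optimization," arXiv:2604.17563, 2026.

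[15] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[16] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," in *Proc. IEEE FOCS*, 2016.

[17] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501, 2026.

[18] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, pp. 248–264, 2013.

[19] Z. Yang and L. Xie, "On gridless sparse methods for line spectral estimation from complete and incomplete data," *IEEE Trans. Signal Process.*, vol. 63, no. 12, pp. 3139–3153, 2015.

[20] C. de Boor, "Divided differences," *Surv. Approx. Theory*, vol. 1, pp. 46–69, 2005.

[21] M. Bakonyi and H. J. Woerdeman, *Matrix Completions, Moments, and Sums of Hermitian Squares*. Princeton Univ. Press, 2011.

[22] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals. Part III: Quantifier elimination," *J. Symbolic Comput.*, vol. 13, pp. 329–352, 1992.
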